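# Lean Adjoint Matching Can Blow Up on a Gaussian Problem, and Damping Can Cost a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint matching fine-tunes a generative model by solving a stochastic optimal control problem through regression. Domingo-Enrich and Han identified its *lean* version with a continuous-time method of successive approximations (MSA). They suggested moderating the updates and asked for convergence guarantees. We show how limited such guarantees must be, for exact regression in continuous time started from the base model.

We give three-dimensional Gaussian base models and a strictly concave quadratic reward for which, at every sufficiently large reward scale, the MSA flow blows up in finite training time. One of these models is an ordinary diffusion model. The other generates its coordinates one after another, and for it we prove two further results. First, the iteration with a small constant step size $\eta$ converges, but the number of steps needed to bring the control cost within one of the optimum is a tower of exponentials of height $\Theta(1/\eta)$. Second, a Kullback–Leibler trust region of any sufficiently small fixed radius prevents convergence. In contrast, $O(1/\eta)$ steps suffice for such sequential models in dimension at most two, and for basic adjoint matching on these Gaussian problems in every dimension.

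## 1 Introduction

Reward fine-tuning modifies a pretrained diffusion or flow model so that it samples from

$$p^*(x)\propto p_{\rm base}(x)\exp(r(x)).$$

This can be posed as a stochastic optimal control (SOC) problem. *Adjoint matching* (Domingo-Enrich et al., 2025) solves it by regressing the control on an adjoint state computed along simulated paths. Basic adjoint matching (BAM) uses the full adjoint. Lean adjoint matching (lean AM), the version used in practice, drops the terms containing the Jacobian of the control.

Domingo-Enrich and Han (2026) derived both losses from a Hamiltonian. For diffusion coefficients depending only on time, and under verification hypotheses, they proved that critical points of the lean loss are optimal. They also showed that its gradient flow is a continuous-time MSA for the stochastic maximum principle (their Theorems 2 and 5). Classically, the MSA diverges when its steps are too large, and penalizing the step repairs it (Li et al., 2018). Their Remark 6 accordingly proposes trust regions to prevent divergence and leaves convergence guarantees open. Their experiments use a damped iteration.

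We show that the classical remedy fails for lean AM, already on a strongly convex linear-quadratic problem. The instability belongs to the flow, so a method with small steps follows it closely. Write $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(m+1)=e^{\mathrm{Tow}(m)}$ and $\mathrm{Tow}(x)=\mathrm{Tow}(\lfloor x\rfloor)$. Our contributions, all for exact regression in continuous time started at the zero control, are the following.

- **Finite-time blow-up (Theorem 1).** For an explicit concave quadratic reward on $\mathbb R^3$, at every large enough scale, the expected reward becomes unbounded below in finite training time. The base model can be a diffusion model for a sufficiently anisotropic Gaussian, or a *sequential* model that generates a standard Gaussian one coordinate at a time.

- **A tower lower bound (Theorem 3).** On one fixed sequential problem, and for every small step size $\eta$, the excess control cost stays above one for $\mathrm{Tow}(c/\eta)$ iterations.

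- **Matching upper bounds (Theorem 4).** For three-dimensional sequential models with a strictly concave quadratic reward, $\mathrm{Tow}(C/\eta)$ iterations suffice. The count drops to $C/\eta$ in dimension at most two, and for BAM in every dimension. Here $C$ depends on the problem.

- **Failure of trust regions (Theorem 5).** On the problem of Theorem 3, no choice of step sizes converges if consecutive path laws must stay within a sufficiently small KL radius.

**Roadmap.** Section 2 defines the dynamics and the two base models. Section 3 presents the example and the blow-up. Section 4 treats damping and trust regions, and Section 5 discusses related work. The proofs are in the appendix.

## 2 Background

### 2.1 Stochastic Optimal Control Formulation

With terminal cost $g=-r$, we minimize over Markov controls

$$\mathcal J(u)=\mathbb E\Big[\int_0^T\tfrac12|u(X^u_t,t)|^2dt+g(X^u_T)\Big],\qquad dX_t^u=\big(b(X^u_t,t)+\sigma(t)u(X^u_t,t)\big)dt+\sigma(t)\,dB_t,\tag{1}$$

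where $X_0^u=0$. Since the initial state is deterministic, the base process is memoryless and the optimal terminal law is $p^*$. The optimal cost is $\mathcal J^*=-\log\mathbb E_{p_{\rm base}}e^{-g}$.

### 2.2 Lean Adjoint Matching and Successive Approximations

The lean adjoint solves $d\tilde a/dt=-\nabla_xb(X^u_t,t)^\top\tilde a$ with $\tilde a(T)=\nabla g(X^u_T)$. Let $p^u(x,t)$ be the mean of $\tilde a(t)$ when the process starts from $x$ at time $t$. The lean loss is $\frac12\mathbb E\int_0^T|u+\sigma^\top\tilde a|^2dt$, with the path and the adjoint frozen.

The gradient of this loss in $L^2$ of the current state law is $u+\sigma^\top p^u$. This is also the derivative of the Hamiltonian in the control. The *MSA flow* is therefore

$$\partial_\tau u^\tau=-\big(u^\tau+\sigma^\top p^{u^\tau}\big),\qquad u^0=0,\tag{2}$$

and the *damped iteration* is

$$u_{n+1}=(1-\eta_n)u_n-\eta_n\sigma^\top p^{u_n},\qquad u_0=0,\quad \eta_n\in(0,1].\tag{3}$$

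Step size one gives the MSA. A constant step size gives the exact-regression version of the update in Domingo-Enrich and Han (2026, Appendix A). Damped BAM is (3) with $p^{u_n}$ replaced by the gradient of the cost-to-go of $u_n$.

A *trust region* of radius $\delta$ requires

$$\mathrm{KL}(\mathbb P^{u_n}\|\mathbb P^{u_{n+1}})=\tfrac12\,\mathbb E\int_0^T|u_{n+1}-u_n|^2(X^{u_n}_t,t)\,dt\le\delta.\tag{4}$$

Minimizing the lean loss subject to (4) is projection onto a ball in $L^2$. It gives (3) with the largest $\eta_n\in(0,1]$ that (4) permits.

### 2.3 Two Gaussian Base Models

Let $G$ be a positive definite $d\times d$ matrix.

**The sequential model.** Here $T=d$, $b=0$, the Brownian motion is scalar, and $\sigma(t)=e_j$ when $d-t\in[j-1,j)$. The model generates $N(0,\mathrm{Id})$, starting with coordinate $d$ and ending with coordinate $1$. The cost is $g(x)=\frac12x^\top Gx$.

**The diffusion model.** Let $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$. Here $T=1$, $\sigma=\mathrm{Id}$ and

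$$b_i(x,t)=\frac{(\lambda_i-1)x_i}{1-t+\lambda_it}.$$

This is the Föllmer process for $N(0,\Sigma)$, that is, the exact denoising diffusion written with a deterministic start. The cost is $g(x)=\frac12x^\top\Sigma^{-1/2}G\Sigma^{-1/2}x$.

Both models reduce to the same matrix equation. In the sequential model put $Z=X$, $\sigma_Z=\sigma$ and $s=d-t$. In the diffusion model put

$$\sigma_Z(t)=\mathrm{diag}\Big(\frac{\sqrt{\lambda_i}}{1-t+\lambda_it}\Big),\qquad Z_t=\sigma_Z(t)X_t,\qquad c_i=\frac{1-t}{1-t+\lambda_it},\qquad s=\sum_ic_i.$$

In both cases $s$ decreases from $d$ to $0$, and differentiation gives

$$dZ=\sigma_Z(u\,dt+dB),\qquad g(X_T)=\tfrac12Z_T^\top GZ_T,\qquad\sigma^\top\tilde a=\sigma_Z^\top GZ_T.$$

Define $D(s)$ by $\sigma_Z\sigma_Z^\top dt=-D(s)\,ds$. It is diagonal and nonnegative, with trace one:

$$D=D^\circ:=e_je_j^\top\text{ on }[j-1,j)\quad\text{(sequential)},\qquad D_{ii}=\frac{c_i(1-c_i)}{\sum_jc_j(1-c_j)}\quad\text{(diffusion)}.\tag{5}$$

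For a continuous matrix function $K$ on $[0,d]$, called the *gain*, consider the control $u_K=-\sigma_Z^\top K(s)z$. The conditional mean of $Z_T$ solves a linear ODE. Hence $\sigma^\top p^{u_K}=\sigma_Z^\top P(s)z$, where $P=P[K]$ solves

$$\partial_sP=-PDK,\qquad P(0)=G.\tag{6}$$

So (2) and (3) preserve linear controls, and they become

$$\partial_\tau K=P[K]-K,\qquad K_{n+1}=(1-\eta_n)K_n+\eta_nP[K_n],\tag{7}$$

started from zero. The map $K\mapsto P[K]$ is bounded and Lipschitz on bounded sets for the supremum norm $\|\cdot\|$. By *the flow* we mean the unique maximal solution of (7). Finally, the Itô isometry and a Gaussian integral give

$$\mathbb E\,g(X_T^{u_K})=\tfrac12\int_0^d\mathrm{Tr}\big(P^\top G^{-1}PD\big)ds,\qquad\mathcal J^*=\tfrac12\log\det(\mathrm{Id}+G).\tag{8}$$

## 3 Blow-Up of the Lean Adjoint Matching Flow

Take $d=3$ and $G=\Lambda G_0$, where $\Lambda>0$ is the reward scale and

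$$z^\top G_0z=10^4(z_1+4z_2+24z_3)^2+(z_2+3z_3)^2+z_3^2.\tag{9}$$

For the diffusion model take $\Sigma=\mathrm{diag}(\kappa,1,1/\kappa)$.

**Assumptions and scope.** Our results concern the dynamics (2) and (3), with no sampling error, approximation error or time grid. We make no claim about Euclidean gradient descent on network weights. The threshold for $\Lambda$ is not computed. Theorems 3 and 5 are proved only for the sequential model, whose noise has rank one at each time. Their nonconvergence statements concern the excess cost $\mathcal J-\mathcal J^*$, which is the KL divergence to the optimal path law, and not the terminal law alone.

**Theorem 1 (Finite-time blow-up).** *There are $\Lambda_0,\kappa_0,h_0>0$ with the following property. Let $G=\Lambda G_0$ with $\Lambda\ge\Lambda_0$. Consider the sequential model, or the diffusion model with $\kappa\le\kappa_0$.*

*(a) The flow (2) has a finite maximal existence time $\tau_*\le18/\Lambda$, and*
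$$\sup_{\tau<\tau_*}\mathbb E\,g(X_T^{u^\tau})=\infty.$$

*(b) For every constant step size $\eta\le h_0/\Lambda$, some iterate of (3) with $n\le20/(\Lambda\eta)$ satisfies*
$$\mathbb E\,g(X_T^{u_n})\ge\mathrm{Tow}\Big(\frac1{\Lambda\eta}\Big).$$

The proof is in Appendix A.

**Remark 2 (The mechanism).** Informally, the stiff term in (9) first teaches the policy to move $z_2$ toward $-6z_3$. The coordinate $z_1$ soon learns to cancel that term, but the feedback on $z_2$ is forgotten more slowly. If $z_2=-6z_3$ and the stiff term is cancelled, the third component of the lean adjoint is

$$\Lambda\big[3(z_2+3z_3)+z_3\big]=-8\Lambda z_3.$$

The update then makes the dynamics of $z_3$ repulsive, which enlarges the next target exponentially. The full adjoint differentiates through the feedback and has the correct sign.

Unbounded targets are necessary for this. If $\sigma$, $\nabla b$ and $\nabla g$ are bounded, so are all targets and all iterates.

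## 4 Damping and Trust Regions

The iterates (3) are always finite, so they can pass the blow-up time. The next two theorems determine how long recovery takes.

**Theorem 3 (Tower lower bound).** *Consider the sequential model with $G=\Lambda G_0$ and $\Lambda\ge\Lambda_0$. There is $\eta_0=\eta_0(\Lambda)>0$ such that, for every constant step size $\eta\le\eta_0$, the iteration (3) satisfies*
$$\mathcal J(u_n)-\mathcal J^*>1\qquad\text{for all }n\le\mathrm{Tow}\Big(\frac1{\Lambda\eta}\Big).$$

This needs more than Theorem 1(b). The targets are enormous and eventually change sign, so a single update might conceivably cancel the accumulated error. Appendix B rules this out by running the iteration backward, where an exponential substitution makes it linear.

**Theorem 4 (Upper bounds).** *Let $G$ be any positive definite $d\times d$ matrix. There is $C=C(d,G)$ such that, for every constant step size $\eta\in(0,1]$ and every $\varepsilon\in(0,1]$, we have $\mathcal J(u_n)-\mathcal J^*\le\varepsilon$ in each of the following cases.*

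*(a) Lean AM, sequential model, $d\le2$, and $n\ge\eta^{-1}(C+\log(1/\varepsilon))$.*

*(b) Lean AM, sequential model, $d=3$, and $n\ge\mathrm{Tow}(C/\eta)+\eta^{-1}\log(1/\varepsilon)$.*

*(c) Damped BAM, either model, any $d$, and $n\ge\eta^{-1}(C+\log(1/\varepsilon))$. In this case the cost never increases.*

Thus the height of the tower in Theorem 3 is optimal up to a constant factor. Three is also the smallest dimension in which a sequential model can exhibit it.

An adaptive step size might seem safer than a constant one. However, a small trust region shortens the steps so much that the iteration never gets past the instability.

**Theorem 5 (Small trust regions prevent convergence).** *Consider the sequential model with $G=\Lambda G_0$ and $\Lambda\ge\Lambda_0$. There is $\delta_0=\delta_0(\Lambda)>0$ such that every run of (3) obeying (4) with $\delta\le\delta_0$ satisfies*
$$\sum_n\eta_n\le\frac{19}\Lambda,\qquad\mathcal J(u_n)-\mathcal J^*>1\quad\text{for all }n.$$
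*If each step minimizes the lean loss subject to (4), then also $\sup_n\mathbb E\,g(X_T^{u_n})=\infty$.*

On the same problem the undamped MSA converges, by Theorem 4(b). Adding the trust region therefore turns a convergent method into a divergent one.

## 5 Related work

**Adjoint matching.** The closest work is Domingo-Enrich and Han (2026), whose flow we study. Their theorems, like the optimality result of Domingo-Enrich et al. (2025), describe critical points and update directions, and our examples are consistent with them. Zhou, Fang and Sun (2026) extend the critical-point result to convex mean-field problems and also use a damped regression update. We know of no earlier example of blow-up for (2), and no earlier non-elementary lower bound for (3).

**Trust regions.** Thilges et al. (2026) impose a trust region on a reciprocal adjoint matching loss and prove that it preserves the fixed point. Theorem 5 shows, for the lean loss, that preserving the fixed point does not ensure reaching it. Blessing et al. (2025) constrain the control objective itself. That is a different update, and Theorem 5 does not apply to it.

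**Stochastic control side.** Penalized and damped MSA schemes have descent and convergence guarantees under suitable regularity assumptions (Li et al., 2018; Kerimkulov et al., 2021; Sethi and Šiška, 2024; Ji and Liu, 2026). These works update the control as a *process*, and then the Hamiltonian gradient is the true gradient of the cost. In (2) the updated *feedback* is evaluated along the new trajectory, and descent can fail.

For feedback updates, Bender and Zhang (2008) and Reisinger et al. (2023) prove convergence under conditions such as a short horizon or weak coupling. For $b=0$ and $\sigma=\mathrm{Id}$, the undamped iteration is a successive approximation scheme for the viscous Burgers equation. Unterberger (2015) proves its convergence for regular data of strictly sublinear growth. Our $\nabla g$ grows linearly.

**Tools.** The scalar solutions in Lemma 8 are classical solutions of the equation of Liouville (1853). Proving blow-up with a weighted average and Jensen's inequality goes back to Kaplan (1963). Theorem 4(c), included for comparison, adapts the monotonicity argument of Kleinman (1968).

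## 6 Conclusion

Lean AM can have the right fixed point and still blow up on a strongly convex Gaussian problem. Any iteration bound for (3) that covers the three-dimensional sequential models must be non-elementary in $1/\eta$, and small KL trust regions do not ensure convergence there. General guarantees therefore need further structure, such as a growth restriction on the reward, or an update that uses the terms lean AM discards. We leave open whether the lower bound of Theorem 3 also holds for the diffusion model.

## A Proof of Theorem 1: Finite-Time Blow-Up

Throughout, $|\cdot|$ denotes the operator norm on matrices. Rescale by

$$\theta=\Lambda\tau,\qquad h_n=\Lambda\eta_n,\qquad\theta_n=\sum_{m<n}h_m,\qquad Q=P/\Lambda.$$

Then $\partial_sQ=-QDK$ with $Q(0)=G_0$, and

$$\partial_\theta K=Q-K/\Lambda,\qquad K_{n+1}=(1-h_n/\Lambda)K_n+h_nQ_n.\tag{10}$$

Since $Q(s)$ depends only on $K|_{[0,s]}$, these equations restrict to any interval $[0,s]$. In the sequential model, (6) gives

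$$P(s)e_j=P(j-1)e_j\,\exp\Big(-\int_{j-1}^sK_{jj}\Big),\qquad s\in[j-1,j],\tag{11}$$

and likewise for $Q$. Fix $I=[s_0,s_1]=[2.01,2.96]$, of length $\ell=0.95$.

**Lemma 6 (Scalar comparison).** *There are constants $\Lambda_0\ge3$, $h_0\le1/4$, $\kappa_0$ and $C_0$ with the following properties for $\Lambda\ge\Lambda_0$ and $\kappa\le\kappa_0$. Let $K$ be the flow at a time $\theta\le20$ at which it exists, or an iterate with $\theta=\theta_n\le20$ whose preceding steps satisfy $h_m\le h_0$.*

*(i) We have $|K|\le C_0$ on $[0,s_0]$. In the sequential model, $K_{33}\le C_0$ on $[2,3]$, and $K_{33}\le0$ there if $\theta\ge16$.*

*(ii) There is a fixed function $\mu$ on matrices, a minimum of finitely many linear forms, such that $\mu(A)\le-A_{33}$, with equality in the sequential model. If $\theta\ge16$, then on $I$*
$$k:=\mu(K)\ge0,\qquad\mu(Q(s))\ge2e^{\Psi(s)},\qquad\text{where }\Psi(s):=\ell\int_{s_0}^sk.$$

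We may increase $\Lambda_0$ and decrease $h_0$ below without changing $C_0$.

**Lemma 7 (Bounded terminal cost gives bounded gains).** *If $\mathbb E\,g(X_T)$ is bounded along the flow or along a run of (3), then so is $\|K\|$.*

**Step 1: a weighted average.** For $\theta\in[16,20]$ put

$$F=\int_I(s_1-s)k(s)\,ds=\frac1\ell\int_I\Psi\ge0.$$

The mean of $\log(s_1-s)$ on $I$ is $\log\ell-1$. By Lemma 6 and Jensen's inequality,

$$\int_I(s_1-s)\,\mu(Q(s))\,ds\ge2\ell^2e^{F-1}\ge0.66\,e^F.$$

Also $F/\Lambda\le e^F/(3e)\le0.13\,e^F$. The function $\mu$ is Lipschitz, superadditive and positively homogeneous. So (10) gives, for $\theta$ and $\theta_n$ in $[16,20]$,

$$\frac{dF}{d\theta}\ge\frac12e^F\quad\text{a.e.},\qquad F_{n+1}\ge F_n+\frac{h_n}2e^{F_n}.\tag{12}$$

**Step 2: the flow.** Suppose the flow exists at $\theta=18$. Then $e^{-F}$ is at most $1$ at $\theta=16$ and decreases at rate at least $1/2$. It would be nonpositive at $\theta=18$, which is impossible. Thus $\tau_*\le18/\Lambda$. The gain is unbounded on $[0,\tau_*)$, since otherwise the solution would extend. Lemma 7 gives (a).

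**Step 3: constant steps.** Let $h=\Lambda\eta$, $n_0=\lceil16/h\rceil$ and $n_1=\lfloor20/h\rfloor$. For $n_0\le n<n_1$, the numbers $x_n=\frac h2e^{F_n}$ satisfy

$$x_{n_0}\ge h/2,\qquad x_{n+1}\ge x_ne^{x_n}.$$

While $x_n\le1/2$, we have $1/x_{n+1}\le e^{-x_n}/x_n\le1/x_n-3/4$. Hence $x_n>1/2$ within $\lceil8/(3h)\rceil$ steps, and $x_n\ge1$ two steps later. From then on $x_{n+1}\ge e^{x_n}$.

At least $4/(3h)-5$ steps remain before $n_1$, which exceeds $1/h+3$ when $h_0$ is small. Therefore

$$F_{n_1}\ge\log x_{n_1}\ge\mathrm{Tow}(1/h+2).\tag{13}$$

The proof of Lemma 6 shows that $D_{33}\ge\ell$ on $I$. By (8), Lemma 6 and Jensen's inequality,

$$\mathbb E\,g(X_T^{u_{n_1}})\ge\frac{\Lambda\ell}{2|G_0|}\int_IQ_{33}^2\ge\frac{2\Lambda\ell^2}{|G_0|}e^{2F_{n_1}}.$$

With (13), this proves (b) for small $h_0$. ∎

### A.1 The limit of large reward scale

Let $(K^\circ,Q^\circ)$ solve

$$\partial_\theta K^\circ=Q^\circ,\qquad\partial_sQ^\circ=-Q^\circ D^\circ K^\circ,\qquad K^\circ|_{\theta=0}=0,\qquad Q^\circ|_{s=0}=G_0.$$

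**Lemma 8 (Explicit solution).** *The solution on $[0,2]$ exists for all $\theta\ge0$. Put $\gamma(\theta)=Q^\circ_{33}(2,\theta)$ and $\Gamma(\theta)=\int_0^\theta\gamma$. For $y\in[0,1]$, the solution on $[0,2+y]$ exists as long as $1+y\Gamma/2>0$, and*
$$K^\circ_{33}(2+y)=\frac\Gamma{1+y\Gamma/2},\qquad Q^\circ_{33}(2+y)=\frac\gamma{(1+y\Gamma/2)^2}.\tag{14}$$
*Moreover,*
$$\gamma>-8\text{ on }[0,\infty),\qquad\gamma\le-\tfrac12\text{ on }[\tfrac14,20],\qquad\gamma\le-\tfrac52\text{ on }[16,20],\qquad\Gamma(16)<-2.$$

*Proof.* We omit the superscript and write dots for $\theta$-derivatives.

**Step 1: the interval $[0,1]$.** Let $L=10^4$, $a=(1,4,24)^\top$, $c=(0,1,3)^\top$ and $S=cc^\top+e_3e_3^\top$. Then $G_0=Laa^\top+S$ and $Se_1=0$. Substitution verifies that

$$K=\frac{L\theta}{1+sL\theta/2}\,aa^\top+\theta S,\qquad Q=\frac L{(1+sL\theta/2)^2}\,aa^\top+S.$$

Put $\psi=16L\theta/(1+L\theta/2)$. At $s=1$,

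$$\alpha:=K_{22}=\psi+\theta,\qquad\beta:=K_{23}=K_{32}=3(2\psi+\theta),\qquad K_{33}=36\psi+10\theta.$$

**Step 2: the intervals $[1,2]$ and $[2,3]$.** For $s=1+y$, the entries with indices in $\{2,3\}$ satisfy the closed system $\partial_yQ_{ij}=-Q_{i2}K_{2j}$. Put

$$w=\frac y{1+y\alpha/2},\qquad H=\int_0^\theta\beta\dot\alpha,\qquad R=\beta w-\tfrac12Hw^2.$$

The solution is

$$K_{22}=\frac\alpha{1+y\alpha/2},\qquad K_{23}=\beta-Hw,$$

$$Q_{22}=\dot\alpha\,\partial_yw,\qquad Q_{32}=\dot\beta\,\partial_yw,\qquad Q_{23}=\dot\beta-\dot\alpha R,\qquad Q_{33}=36\dot\psi+10-\dot\beta R,$$

with $K_{32}$ and $K_{33}$ obtained by integrating in $\theta$. This is checked using

$$\dot w=-\tfrac12\dot\alpha w^2,\qquad\partial_y^2w=-K_{22}\,\partial_yw,\qquad\partial_yR=K_{23}\,\partial_yw.$$

On $[2,3]$ the equation $\partial_sQ_{33}=-Q_{33}K_{33}$ is closed, and (14) solves it.

The remaining entries cannot blow up earlier. Proceed one unit interval at a time, on a bounded range of $\theta$. A bound on $K_{jj}$ bounds $QD^\circ$ on $[j-1,j]$, by (11). Then $m(s)=\sup_\theta|Q(s,\theta)|$ satisfies $m(s)\le|G_0|+C\int_0^sm$, and Grönwall's inequality bounds $Q$ and $K$.

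**Step 3: a formula for $\gamma$.** Since $\beta=3(\alpha+\psi)$, we have $H=\frac32\big(\alpha^2+\psi^2+2\int_0^\theta\psi\big)$. Put $x=2+\psi\in[2,34)$. At $y=1$ we have $w=2/(x+\theta)$. Expanding gives $R=3(1+N)$, where

$$N=\frac{x^2-8+2\big(\psi\theta-\int_0^\theta\psi\big)}{(x+\theta)^2},\qquad\text{and hence}\qquad\gamma=1+18\dot\psi(1-N)-9N.\tag{15}$$

The function $\psi$ is increasing, so $0\le\psi\theta-\int_0^\theta\psi\le x\theta$. Therefore

$$-1\le\frac{x^2-8}{(x+\theta)^2}\le N<1,\qquad1-N\le\frac8{x^2}+\theta.\tag{16}$$

In particular $\gamma>-8$.

**Step 4: numerical bounds.** We have $\dot\psi\le0.0064/\theta^2$. For $\theta\ge1/4$ we have $x\ge33.9$, so $N\ge1141/(34+\theta)^2$. On $[1/4,20]$ this gives $9N\ge3.52$. By (15), $\gamma\le1+1.85-3.52<-1/2$ on this interval, and $\gamma\le1+0.001-3.52<-5/2$ on $[16,20]$.

Next, $\dot x=\dot\psi$ and $\theta\dot\psi\le32/(1+5000\theta)$. By (16),

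$$\int_0^{16}\dot\psi(1-N)\le4+0.0064\log80001<4.08,$$

$$\int_0^{16}N\ge-\frac14+1141\Big(\frac1{34.25}-\frac1{50}\Big)>10.24.$$

Hence $\Gamma(16)<16+18\cdot4.08-9\cdot10.24=-2.72$. ∎

### A.2 Proof of Lemma 6

**Step 1: signs in the limit.** By Lemma 8, $\Gamma$ first reaches $-2$ at a time in $(1/4,16)$. Choose $1/4<\theta'<\theta''$ before that time, with $\Gamma(\theta')<0$. Then $\Gamma<0$ on $[\theta',20]$, and $\Gamma>-160$ on $[0,20]$. The limit solution therefore exists on both rectangles

$$[0,3]\times[0,\theta'']\qquad\text{and}\qquad[0,s_0]\times[0,20].\tag{17}$$

By (14), $K^\circ_{33}<0$ on $[2,3]\times[\theta',\theta'']$, and $Q^\circ_{33}(s_0,\theta)\le\gamma(\theta)$ for $\theta\in[\theta',20]$.

**Step 2: approximation.** In the diffusion model,

$$c_{i+1}(1-c_i)=\kappa\,c_i(1-c_{i+1})\le\kappa,\qquad\sum_ic_i=s.$$

When $\kappa=0$, the only solution in $[0,1]^3$ is $c_i=\min\{1,(s-i+1)_+\}$. By compactness, $c_i$ converges to it uniformly in $s$ as $\kappa\to0$. By (5), $D\to D^\circ$ uniformly on compact sets avoiding the integers, and hence in $L^1$.

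On bounded sets of gains, the vector field in (10) is bounded and Lipschitz, uniformly in $D$ and $\Lambda\ge1$. It differs from the limit vector field by $O(\|D-D^\circ\|_{L^1}+1/\Lambda)$. The iteration is its Euler scheme. Grönwall's inequality therefore gives, on both rectangles (17),

$$|K-K^\circ|+|Q-Q^\circ|\le C\big(\|D-D^\circ\|_{L^1}+1/\Lambda+h_0\big),\tag{18}$$

once the right side is small. This yields $C_0$.

**Step 3: a positive cone.** In the sequential model let $V=e_3$, a $3\times1$ matrix. In the diffusion model let $V$ have the columns

$$e_3+\nu e_1,\qquad e_3+\nu e_2,\qquad e_3-\nu(e_1+e_2),$$

with $\nu>0$ small. Write $\hat A=-V^\top AV$, and let $\mu(A)$ be the smallest entry of $\hat A$. The columns of $V$ average to $e_3$, so $\mu(A)\le-A_{33}$.

Fix $\nu$ small, and then make the right side of (18) small. Step 1 gives:

- $\mu(K)>0$ on $I$ for $\theta\in[\theta',\theta'']$;
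- $\mu(Q(s_0))>0$ for $\theta\in[\theta',20]$;
- $\mu(Q(s_0))\ge2$ for $\theta\in[16,20]$.

On $I$ we can write $D=VEV^\top$, where $E(s)$ has nonnegative entries whose sum is $D_{33}\ge\ell$. In the sequential model $E=1$. In the diffusion model $V$ is invertible, and every entry of $E=V^{-1}DV^{-\top}$ tends to $1/9$ uniformly on $I$ as $\kappa\to0$. Consequently

$$\partial_s\hat Q=\hat QE\hat K\qquad\text{on }I.$$

**Step 4: invariance.** Suppose that $\theta\in[\theta',20]$ and that $\hat K\ge0$ entrywise on $I$. The Picard series for the last equation shows that $\hat Q\ge0$. Its integral form then gives

$$\mu(Q(s))\ge\mu(Q(s_0))+\ell\int_{s_0}^s\mu(Q)\,k,\qquad\text{so}\qquad\mu(Q(s))\ge\mu(Q(s_0))\,e^{\Psi(s)}.$$

For the iteration, take $h_0\le\theta''-\theta'$, so that some $\theta_n$ lies in $[\theta',\theta'']$. From that index on, (10) preserves $\hat K\ge0$. For the flow, $\partial_\theta\hat K\ge-\hat K/\Lambda$ as long as $\hat K\ge0$, so strict positivity at $\theta'$ persists. This proves (ii).

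In the sequential model, (18) also gives $K_{33}<0$ on all of $[2,3]$ for $\theta\in[\theta',\theta'']$, and $Q_{33}(2)<0$ for $\theta\in[\theta',20]$. By (11), $Q_{33}<0$ on $[2,3]$ at these times. So $K_{33}$ stays nonpositive, which completes (i). ∎

### A.3 Proof of Lemma 7

By (8), there is $M$ with $\int_0^d|PD^{1/2}|^2\le M^2$ throughout the run. Let $m(s)$ be the supremum of $|P(s)|$ over a compact initial part of the run. By (7), $K(s)$ is a combination of earlier values of $P(s)$, with nonnegative weights of total at most one. So $|K(s)|\le m(s)$. By (6) and Cauchy–Schwarz,

$$m(s)\le|G|+M\Big(\int_0^sm^2\Big)^{1/2}.$$

Squaring and applying Grönwall's inequality bounds $m$ independently of the part chosen. ∎

## B Proof of Theorem 3: The Tower Lower Bound

For $y\in[0,1]$ put $\Phi_n(y)=\int_2^{2+y}(K_n)_{33}$, and let $\gamma_n=P[K_n]_{33}(2)$. By (7) and (11),

$$\Phi_{n+1}(y)=(1-\eta)\Phi_n(y)+\eta\gamma_n\int_0^ye^{-\Phi_n}.\tag{19}$$

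Estimate (22), proved independently in Appendix C, gives $|\gamma_n|\le C(\Lambda)$ for all $n$ and $\eta$. Choose $\eta_0\le\min\{1/2,h_0/\Lambda\}$ so that $2\eta|\gamma_n|\le1$ whenever $\eta\le\eta_0$.

**Lemma 9 (Backward estimate).** *If (19) holds with $\eta\le1/2$ and $2\eta|\gamma_n|\le1$, then for $0<\rho<y\le1$,*
$$\sup_{[0,y-\rho]}|\Phi_n|\le6\sup_{[0,y]}|\Phi_{n+1}|+\log(2/\rho).$$

**Lemma 10 (The cost controls the gain).** *If $\mathcal J(u_n)\le M$, then $\sup_{[0,0.99]}|\Phi_n|\le C(M)$.*

**Step 1: early iterates.** Suppose $\theta_n\le20$. Lemma 6(i) gives $\Phi_n\le C_0$. By (9),

$$\mathcal J(u_n)\ge\frac\Lambda2\,\mathbb E(X_T)_3^2=\frac\Lambda2\int_0^1e^{-2\Phi_n}\ge\frac\Lambda2e^{-2C_0}>\mathcal J^*+1.\tag{20}$$

The last inequality holds for large $\Lambda_0$, because $\mathcal J^*=O(\log\Lambda)$ by (8).

**Step 2: later iterates.** Suppose $\mathcal J(u_N)\le\mathcal J^*+1$. By Step 1, $N>n_1=\lfloor20/h\rfloor$, where $h=\Lambda\eta$. Lemma 10 bounds $\Phi_N$ on $[0,0.99]$. Apply Lemma 9 a total of $N-n_1$ times with $\rho=0.03/N$. This gives

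$$\sup_{[0,0.96]}|\Phi_{n_1}|\le6^N\big(C(\Lambda)+\log(67N)\big)<\exp(\exp N).$$

The last inequality holds for small $\eta_0$, since $N>n_1$.

On the other hand, $(K_{n_1})_{33}\le0$ on $[2,3]$, so $|\Phi_{n_1}(0.96)|\ge F_{n_1}$. By (13), $\exp(\exp N)>\mathrm{Tow}(1/h+2)$. Hence $N>\mathrm{Tow}(1/h)$. ∎

### B.1 Proof of Lemma 9

Put $m=\sup_{[0,y]}|\Phi_{n+1}|$, $A=\Phi_{n+1}/(1-\eta)$ and $c=\eta\gamma_n/(1-\eta)$. Then $|A|\le2m$ on $[0,y]$ and $|c|\le1$. By (19), the function $Y=A-\Phi_n$ satisfies $Y(0)=0$ and $Y'=ce^{Y-A}$. Therefore

$$e^{-Y(z)}=1-c\int_0^ze^{-A}.$$

If $c\le0$, then $1\le e^{-Y}\le2e^{2m}$ on $[0,y]$.

If $c>0$, positivity at $z=y$ forces $c\int_0^ye^{-A}<1$. So for $z\le y-\rho$,

$$1\ge e^{-Y(z)}\ge\frac{\int_z^ye^{-A}}{\int_0^ye^{-A}}\ge\rho\,e^{-4m}.$$

In both cases $|Y|\le4m+\log(2/\rho)$ on $[0,y-\rho]$. Since $\Phi_n=A-Y$, the claim follows. ∎

### B.2 Proof of Lemma 10

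For $t\in[0,1]$ only the third coordinate of $X_t$ is nonzero. Let $v(t)$ be its variance and $q(t)=(K_n)_{33}(3-t)$. Then

$$v'=1-2qv,\qquad v(0)=0,\qquad\int_0^1q^2v\le2M,\qquad v(1)\le2M.$$

The last two bounds come from the control cost and from (9). Let $t_0$ maximize $v$ on $[0,0.01]$. Integrating the ODE and using Cauchy–Schwarz gives

$$0.01\le v(t_0)+2\sqrt{0.02\,Mv(t_0)},$$

so $v(t_0)\ge c(M)>0$. Next,

$$4q^2v=\frac{(1-v')^2}v\ge\frac1v-2(\log v)'.$$

Hence $\int_{t_0}^1v^{-1}\le8M+2\log(2M/c(M))$. Cauchy–Schwarz now bounds $\int_{0.01}^1|q|$, which dominates $\sup_{[0,0.99]}|\Phi_n|$. ∎

## C Proof of Theorem 4: Upper Bounds

Constants $C$ in this appendix depend only on $d$ and $G$. The optimal gain is $P^*(s)=\big(G^{-1}+\int_0^sD\big)^{-1}$, which solves $\partial_sP^*=-P^*DP^*$. Completing the square gives

$$\mathcal J(u_K)-\mathcal J^*=\tfrac12\mathbb E\int_0^T|\sigma_Z^\top(K-P^*)Z|^2dt\le C\|K-P^*\|^2\qquad\text{if }\|K-P^*\|\le1.$$

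It therefore suffices to estimate the gains.

**Step 1: a contraction.** Suppose $K_{n+1}=(1-\eta)K_n+\eta A_n$, and that

$$|A_n(s)-P^*(s)|\le M\int_0^s|K_n-P^*|\qquad\text{for }n\ge m,\ s\le\bar s.$$

In the supremum norm weighted by $e^{-2Ms}$, the error then contracts by the factor $1-\eta/2$. So

$$\sup_{[0,\bar s]}|K_n-P^*|\le e^{2M\bar s-\eta(n-m)/2}\sup_{[0,\bar s]}|K_m-P^*|.\tag{21}$$

For lean AM, $A_n=P_n:=P[K_n]$, and

$$\partial_s(P_n-P^*)=-(P_n-P^*)DP^*-P_nD(K_n-P^*).$$

The hypothesis thus holds with $M=C\sup_{n\ge m}\sup_{[0,\bar s)}|P_nD|$.

**Step 2: the first two intervals.** In the sequential model put $w=Ge_1/\sqrt{G_{11}}$ and $S=G-ww^\top$. Then $S\succeq0$ and $Se_1=0$. By induction, on $[0,1]$,

$$K_n=a_nS+q_n(s)\,ww^\top,\qquad P_n=S+\exp\Big(-G_{11}\int_0^sq_n\Big)ww^\top,$$

with scalars $a_n,q_n\ge0$. In particular $0\preceq P_n\preceq G$ there.

On $[1,2]$, (11) gives $(P_n)_{22}\ge0$ for every $n$. Hence $(K_n)_{22}\ge0$, and (11) gives $|P_nD|\le|G|$. Step 1 applies with $m=0$ on $[0,\min\{d,2\}]$. This proves (a). For $d=3$ it also gives

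$$|P_n(2)-P^*(2)|\le Ce^{-\eta n/2}.\tag{22}$$

**Step 3: the third interval.** Since $P^*_{33}(2)>0$, (22) gives $(P_n)_{33}(2)>0$ for all $n\ge m:=\lceil C/\eta\rceil$. At every step, (6) gives

$$\|K_{n+1}\|\le\max\big\{\|K_n\|,\ |G|e^{3\|K_n\|}\big\}.$$

For a suitable $C$, the numbers $y_n=4\|K_n\|+C$ therefore satisfy $y_{n+1}\le e^{y_n}$. So $\|K_m\|\le U:=\mathrm{Tow}(m+C)$.

For $n\ge m$ the target $(P_n)_{33}$ is positive on $[2,3]$, so $(K_n)_{33}\ge-U$ there. By (11) and (22), $|P_nD|\le Ce^U$. Now (21) yields

$$\|K_n-P^*\|\le\exp\big(Ce^U-\eta(n-m)/2\big).$$

Since $m+Ce^U/\eta\le\mathrm{Tow}(C'/\eta)$ for some $C'=C'(G)$, this proves (b).

**Step 4: BAM.** The cost-to-go of $u_{K_n}$ is quadratic in $z$, and the BAM target gain is its Hessian $W_n\succeq0$. This Hessian solves

$$\partial_sW_n=\mathcal H(K_n,W_n),\qquad W_n(0)=G,\qquad\mathcal H(K,W)=(K-W)^\top D(K-W)-WDW.$$

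We have $K_{n+1}-W_n=(1-\eta)(K_n-W_n)$. So $\Delta=W_n-W_{n+1}$ satisfies $\Delta(0)=0$ and

$$\partial_s\Delta=-\Delta DK_{n+1}-K_{n+1}^\top D\Delta+\eta(2-\eta)(K_n-W_n)^\top D(K_n-W_n).$$

Hence $\Delta\succeq0$, and the cost $\frac12\int_0^d\mathrm{Tr}(DW_n)$ is nonincreasing. Also $W_n\preceq W_0=G$, which gives $\|K_n\|\le|G|$. Finally,

$$\partial_s(W_n-P^*)=-(W_n-P^*)DK_n-K_n^\top D(W_n-P^*)+(K_n-P^*)^\top D(K_n-P^*).$$

Since the gains are bounded, Step 1 applies with $m=0$ and $M=C$. This proves (c). ∎

## D Proof of Theorem 5: Trust Regions

The left side of (4) equals $\frac12\eta_n^2\mathcal R_n$, where

$$\mathcal R_n=\mathbb E\int_0^3\big|\sigma^\top(P_n-K_n)X^{u_n}_t\big|^2dt.$$

**Step 1: the steps are small.** We show by induction that $h_n\le h_0$ whenever $\theta_n\le20$. By the induction hypothesis, Lemma 6 applies to $K_n$. For large $\Lambda_0$, (11) gives

$$(P_n-K_n)_{11}\ge10^4\Lambda e^{-C_0}-C_0\ge1\qquad\text{on }[0,1].$$

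For $t\in[2,3]$, the conditional variance of the first coordinate of $X_t$, given the other two, is at least $(t-2)e^{-2C_0}$. Hence $\mathcal R_n\ge\frac12e^{-2C_0}$, and (4) forces $\eta_n\le2e^{C_0}\sqrt\delta$. The induction closes with

$$\delta_0=\min\Big\{\frac14,\ \Big(\frac{h_0e^{-C_0}}{2\Lambda}\Big)^2\Big\}.$$

**Step 2: the increments of $F$ are small.** Suppose $\theta_n\in[16,20]$. Then $(K_n)_{33}\le0$ on $[2,3]$, so the third coordinate has variance at least $t$ at each time $t\le1$. Writing $\Delta=(K_{n+1}-K_n)_{33}$, condition (4) gives $\int_2^3(3-s)\Delta^2\le2\delta$. By Cauchy–Schwarz,

$$F_{n+1}-F_n\le\int_2^3(3-s)|\Delta|\le\sqrt\delta\le\tfrac12.$$

Combining this with (12),

$$e^{-F_n}-e^{-F_{n+1}}\ge\tfrac34e^{-F_n}(F_{n+1}-F_n)\ge\tfrac38h_n.\tag{23}$$

**Step 3: conclusion.** Suppose some $\theta_n$ exceeds $19$. Let $m$ be the first index with $\theta_m\ge16$, and $m'$ the first with $\theta_{m'}>19$. Sum (23) over $m\le n<m'$ and use $F_m\ge0$. This gives

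$$\theta_{m'}\le\theta_m+\tfrac83\le16+\tfrac14+\tfrac83<19,$$

a contradiction. Hence $\sum_n\eta_n\le19/\Lambda$. Estimate (20) uses only Lemma 6(i), so it applies to every iterate.

If each step minimizes the lean loss subject to (4), then $\eta_n=\min\{1,\sqrt{2\delta/\mathcal R_n}\}$. Since $\eta_n\to0$, we have $\mathcal R_n\to\infty$, so the gains are unbounded. By Lemma 7, the expected terminal cost is unbounded as well. ∎
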